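\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ls}{\mathcal L}
\newcommand{\rS}{\mathbf S}
\newcommand{\rA}{\mathbf A}
\newcommand{\rG}{\mathbf G}
\newcommand{\bq}{\mathbf q}
\newcommand{\hs}{h^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\DeclareMathOperator{\ERM}{ERM}
\DeclareMathOperator{\Maj}{Maj}

\title{Seven ERM Calls Suffice for Optimal Agnostic PAC Learning}
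\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a class $\cH$ has VC dimension $d$ and that its best member has error $\tau$. The smallest error that can be guaranteed from $m$ samples with confidence $1-\delta$ is
$\tau+\Theta\big(\sqrt{\tau(d+\ln(1/\delta))/m}+(d+\ln(1/\delta))/m\big)$.
Empirical Risk Minimization (ERM) misses this rate by logarithmic factors. Asilis, H{\o}gsgaard, and Velegkas (NeurIPS '25) removed these factors by voting over logarithmically many ERMs, at the price of replacing the leading $\tau$ by $2.1\tau$. The optimal rate was attained in 2026 by Mathiasen, Qian, and Zhivotovskiy, who orient an exponentially large graph, and by Hanneke and Shaeiri, who average a number of ERMs that grows with $m$.

We show that seven calls to an arbitrary ERM oracle attain the optimal rate, for all $\tau$ and $\delta$. The learner is deterministic, uses none of $d,\tau,\delta$, does linear work outside the oracle, and outputs a fixed composition of majority votes. Three calls lose only a factor $\sqrt{\ln(m/d)}$ in the last term, and no learner that combines just two hypotheses can be optimal. The main ingredient is a logarithm-free deviation bound for VC families in which no intersection of two sets has large signed measure.
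\end{abstract}

\section{Introduction}

In the PAC model of binary classification, a learner sees $m$ independent labeled examples from an unknown distribution $\cD$. It must output a classifier $f$ whose error $\ls_\cD(f)=\p_{(x,y)\sim\cD}[f(x)\ne y]$ is close to $\tau$, the least error in a given class $\cH$ of VC dimension $d$. The basic algorithm is ERM, which returns a member of $\cH$ with the fewest mistakes on the sample. ERM is optimal when $\tau$ is a constant. For small $\tau$ it is not, and neither is any other learner that must output a member of $\cH$ \citep{bhmz,hlz}. The benchmark for all values of $\tau$ is
\begin{equation}\label{eq:opt}
\ls_\cD(f)\le\tau+C\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}\right)
\quad\text{with probability at least }1-\delta.
\end{equation}
For $\tau$ bounded away from $1/2$, it matches the lower bounds of \citet{dgl} up to the constant $C$.

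\citet{hlz} obtained \eqref{eq:opt} with an extra factor $\ln^5(m/d)$ in the last term. They asked whether voting can be optimal, and whether an optimal learner can be efficient. \citet{ahv} gave a voting learner that makes $O(\ln(m/\delta))$ ERM calls and satisfies \eqref{eq:opt} with $2.1\tau$ in place of the leading $\tau$. Their main theorem is the minimum of these two guarantees.

The statistical question has since been settled. \citet{mqz} proved \eqref{eq:opt} using an orientation of the cube of all labelings of the sample. \citet{hs} proved it by thresholding an average of ERMs trained on all subsets of many prefixes of the sample. Such an average can be approximated by sampling, but the number of ERMs still grows with $m$. In the realizable case $\tau=0$ much less is needed: the majority of three independent ERMs is optimal \citep{rz}. This suggests the following strong form of the two questions of \citet{hlz}.

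\begin{problem}\label{prob}
Can \eqref{eq:opt} be attained for every $\tau$ by majority votes over the outputs of a constant number of ERM calls?
\end{problem}

We answer this question affirmatively.

\subsection{Overview of Main Results}

Our main result concerns the learner defined in Section~\ref{sec:seven}.

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and a deterministic learner with the following properties. Let $\cH$ have VC dimension $d\ge1$, and fix any ERM oracle for $\cH$.
\begin{enumerate}
\item Given $m$ examples, the learner calls the oracle seven times, on sequences of length at most $m$. It otherwise performs $O(m)$ elementary operations and evaluations of the returned hypotheses. It does not use $d$, $\tau$ or $\delta$.
\item For every distribution $\cD$, every $m\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ its output $f$ satisfies
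\[
\ls_\cD(f)\le\tau+C\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{m}}+\frac{d+\ln(1/\delta)}{m}\right).
\]
\end{enumerate}
\end{theorem}

The output predicts with the majority of the first three hypotheses, unless the other four all vote against that majority. Relative to \citet{ahv}, Theorem~\ref{thm:main} lowers the coefficient of $\tau$ from $2.1$ to $1$ and the number of calls from logarithmic to seven. Relative to \citet{mqz} and \citet{hs}, whose rate cannot be improved, it reduces the cost of that rate to a constant number of ERM calls for training and a constant number of evaluations for prediction. To our knowledge, it was not known whether a bounded number of hypotheses from $\cH$ could be combined to attain \eqref{eq:opt} for all $\tau$, even with unlimited computation.

Two further results show how much room is left. The first says that three calls are nearly enough.

\begin{theorem}\label{thm:three}
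Let $m\ge d\ge1$, and take three disjoint blocks of $\lfloor m/3\rfloor$ examples. Train ERMs on the first two blocks, and train a third ERM on those examples of the last block on which the first two disagree. With probability at least $1-\delta$, the majority of the three has error at most
\[
\tau+O\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{m}}+\sqrt{\ln(em/d)}\cdot\frac{d+\ln(1/\delta)}{m}\right).
\]
\end{theorem}

The second, a variant of the usual coupon-collector argument against proper learners \citep[see][]{bhmz}, says that two hypotheses are too few.

\begin{theorem}\label{thm:two}
For every sufficiently large $m$ there is a class $\cH$ of VC dimension $1$ with the following property. Suppose a learner always outputs $x\mapsto\phi(h(x),h'(x))$, where $h,h'\in\cH$ and $\phi:\{\pm1\}^2\to\{\pm1\}$ may depend on the sample. Then for some distribution with $\tau=0$, its error is at least $\ln(m)/(10m)$ with probability at least $1/2$.
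\end{theorem}

Both upper bounds rest on one structural fact (Theorem~\ref{thm:complete}). Fix any classifier $g$ of error $O(\tau+(d+\ln(1/\delta))/m)$, and let $h$ be an ERM on fresh data. Neither $g$ nor $h$ need satisfy \eqref{eq:opt}. Nevertheless, with high probability there exists $h'\in\cH$ such that $\Maj(g,h,h')$ does. Finding $h'$ is an ERM problem on the region where $g$ and $h$ disagree. We spend three calls on $g$, one on $h$, two on shrinking this region, and one on $h'$.

\subsection{Related Work}

The PAC model is due to \citet{valiant} and \citet{vc}. The optimal realizable rate was first attained by \citet{hanneke}, following \citet{simon}, and later by bagging \citep{larsen} and by aggregating one-inclusion predictors \citep{acsz}. \citet{ahlz} proved that the majority of three independent ERMs is optimal in expectation, and \citet{rz} proved the high-probability statement. We use the moment bound of \citet{rz} as a black box. From these two papers we also take the idea of studying the probability that a given point lies in a random error set.

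In the agnostic case, the closest works are those of \citet{hlz}, \citet{ahv}, \citet{mqz} and \citet{hs} discussed above. In particular, the fact that \emph{some} aggregate of ERMs attains \eqref{eq:opt} is due to \citet{hs}. Training a tie-breaker on a region of disagreement goes back to \citet{schapire}, as does reweighting the mistakes of an earlier classifier. Tie-breakers are also central in \citet{hlz} and \citet{ahv}. Our analysis uses localization \citep{bbm}, and a chaining of conditional expectations in the spirit of \citet{ab} and \citet{aav}. The new ingredients are the deviation bound of Lemma~\ref{lem:key} and the trimming step of Lemma~\ref{lem:trim}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We follow the sequence notation of \citet{ahv}: $S\sqcup T$ is a concatenation, and $S\sqcap A$ is the subsequence of entries of $S$ that lie in $A$. We write $S^{w}$ for the concatenation of $w$ copies of $S$. The letter $C$ denotes a universal constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. As is customary, we assume that all suprema and selections are measurable.

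\paragraph{Learning Theory}
Examples lie in $\cZ=\cX\times\{\pm1\}$. For $v:\cZ\to\mathbb R$, let $Pv$ be its mean under $\cD$, let $P_Sv$ be its average over a sequence $S$, and let $\|v\|^2=Pv^2$. For a set $A$ we write $P(A)=P\ind_A$ and $P_S(A)=P_S\ind_A$. The \textbf{error set} of a classifier $h$ is $E_h=\{(x,y):h(x)\ne y\}$, so that $\ls_\cD(h)=P(E_h)$ and $\ls_S(h)=P_S(E_h)$. The family $\{E_h:h\in\cH\}$ has VC dimension at most $d$. Taking the intersection or the symmetric difference of all members with one fixed set does not increase the VC dimension.

We fix $\hs\in\cH$ with $\ls_\cD(\hs)=\tau$. The proofs never use the optimality of $\hs$, so if the infimum is not attained one may take any hypothesis within $1/m$ of it. An \textbf{ERM oracle} is a map $\ERM$ that sends each finite sequence of examples to a member of $\cH$ with the fewest mistakes on it. Repeated entries count with multiplicity, and ties are broken by an arbitrary fixed rule.

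\paragraph{Gains}
Given a partition $\cZ=\cZ_+\cup\cZ_-$, put $A^\pm=A\cap\cZ_\pm$, and define the \textbf{gain} and the \textbf{empirical gain} of a set $A$ by
\[
\mu(A)=P(A^+)-P(A^-),\qquad \mu_S(A)=P_S(A^+)-P_S(A^-).
\]
When a reference classifier $g$ is fixed, we take $\cZ_+=E_g$, and for any classifier $h$ we let
$A_h=\{(x,y):h(x)\ne g(x)\}=E_h\triangle E_g$.
Thus $A_h^+$ consists of the mistakes of $g$ that $h$ corrects, and $A_h^-$ consists of the new mistakes of $h$. We have
\begin{equation}\label{eq:gain}
\mu(A_h)=\ls_\cD(g)-\ls_\cD(h),\qquad
\mu_S(A_h)=\ls_S(g)-\ls_S(h),\qquad
A_{\Maj(g,h,h')}=A_h\cap A_{h'}.
\end{equation}

\section{Proof Sketch}

This section defines the learner and explains the argument informally. Complete proofs are in the appendices. Let $n=\Theta(m)$ be the size of a block of data, let $\Lambda=d+\ln(20/\delta)$, and for a reference classifier $g$ put
\[
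\rho=\max\{\ls_\cD(g),\tau,\Lambda/n\},\qquad \eps=\sqrt{\rho\Lambda/n}.
\]
When $\ls_\cD(g)\lesssim\tau+\Lambda/n$, an error of $\tau+O(\eps)$ is exactly what \eqref{eq:opt} requires.

\subsection{First Approach: Three Calls}

\paragraph{Where ERM loses a logarithm:}
By \eqref{eq:gain}, ERM maximizes the empirical gain of $A_h$. The positive parts $A_h^+$ all lie in the fixed set $E_g$ of mass at most $\rho$, so their masses are estimated uniformly to accuracy $O(\eps)$. The negative parts may be scattered over the whole space. This is the only source of the logarithm.

\paragraph{Hypotheses that cannot be repaired do not overfit:}
Let $t=\mu(A_{\hs})-C\eps$. Call $h$ \emph{irreparable} if $\mu(A_h\cap A_{h'})\le t$ for all $h'\in\cH$, that is, if no majority $\Maj(g,h,h')$ has error below $\tau+C\eps$. For the sets $A,A'$ of two irreparable hypotheses, rearranging $\mu(A\cap A')\le t$ gives
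\[
P(A^-\setminus A')\le P(A^+\setminus A')+\big(t-\mu(A)\big).
\]
Up to the slack $t-\mu(A)$, negative parts are therefore close whenever positive parts are. Partitions built from the positive parts alone then control the whole family. A large slack weakens this control, but it also means that the true gain is far below $t$, and the two effects cancel. Lemma~\ref{lem:key} makes this precise: the empirical gain of an irreparable hypothesis with few training mistakes is at most $t+O(\eps)$. For large $C$ this is less than the empirical gain of $\hs$, so ERM does not return an irreparable hypothesis.

\paragraph{Finding the repair:}
An ERM trained on the region $A_h$ finds the best $h'$ up to an error $O(\sqrt{P(A_h)\Lambda/n}+\Lambda/n)$. If $g$ and $h$ are both plain ERMs, then $\rho$ and $P(A_h)$ are $O(\tau+\Lambda\ln(en/d)/n)$. This gives Theorem~\ref{thm:three}.

\subsection{Improved Approach: Seven Calls}\label{sec:seven}

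To remove the remaining factor, both the error of $g$ and the mass of the region must be $O(\tau+\Lambda/n)$. The full learner achieves this as follows.

\begin{enumerate}
\item Let $n=\lfloor m/6\rfloor$, and take six disjoint blocks $\rS_1,\dots,\rS_6$ of $n$ examples.
\item Let $h_i=\ERM(\rS_i)$ for $i=1,2,3$, and let $g=\Maj(h_1,h_2,h_3)$.
\item Let $h_4=\ERM(\rS_4\sqcup\rS_5)$.
\item Let $W=(\rS_4\sqcup\rS_5)\sqcap E_g$, let $U$ be the subsequence of $W$ on which $h_4$ is correct, and let $w=\lceil n/(|W|+1)\rceil$. Set
\[
h_5=\ERM\big(U^w\sqcup(\rS_4\sqcap E_g^c)\big),\qquad
h_6=\ERM\big(U^w\sqcup(\rS_5\sqcap E_g^c)\big).
\]
\item Let $R=\{(x,y):h_4(x)=h_5(x)=h_6(x)\ne g(x)\}$, and let $h_7=\ERM(\rS_6\sqcap R)$.
\item Output $f$, where $f(x)=-g(x)$ if $h_4(x)=h_5(x)=h_6(x)=h_7(x)=-g(x)$, and $f(x)=g(x)$ otherwise.
\end{enumerate}
Equivalently, $f=\Maj(g,\Maj(g,\Maj(g,h_4,h_5),h_6),h_7)$.

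Step 2 gives $\ls_\cD(g)\lesssim\tau+\Lambda/n$, because the error sets of independent ERMs overlap little. The coefficient of $\tau$ in this bound is harmless, since $\ls_\cD(g)$ enters the final guarantee only through $\eps$.

Step 4 trims the region $A_{h_4}$. The weight $w$ forces $h_5$ and $h_6$ to keep almost all the corrections made by $h_4$, so trimming loses only $O(\eps)$ in gain. On the other hand, $h_5$ and $h_6$ are independently trained except for the choice of $U$ inside $W$, which carries only $O(\rho n)$ bits. Their new mistakes therefore overlap in mass $O(\rho)$, and $P(R)\lesssim\rho$. Step 5 then finds the repair to accuracy $O(\eps)$.

\begin{remark}
At every point, $f$ agrees with one of $h_1,\dots,h_4$, and these are plain ERMs on i.i.d.\ samples of size $\Theta(m)$. If $\hs$ is a Bayes classifier, then excess error is a nonnegative measure of the set of disagreement with $\hs$, so
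$\ls_\cD(f)-\tau\le\sum_{i\le4}(\ls_\cD(h_i)-\tau)$.
In that setting the learner also inherits, up to constants, every fast rate that ERM enjoys under low-noise conditions \citep[see, e.g.,][]{bbl,hwx}.
\end{remark}

\section{Conclusion}

The optimal agnostic rate, at every noise level and every confidence, costs only seven runs of ERM. The least number of hypotheses that an optimal learner must combine lies between three and seven, and we do not know its exact value. Two of our calls repeat examples, and it would be interesting to know whether a constant number of calls on plain subsequences suffices. We have not tried to optimize the constant $C$.

\begin{thebibliography}{99}\small

\bibitem[Aden-Ali et~al.(2023)]{acsz}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. \emph{FOCS}, 2023.

\bibitem[Aden-Ali et~al.(2024)]{ahlz}
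I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? \emph{COLT}, 2024.

\bibitem[Asadi et~al.(2018)]{aav}
A.~Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.

\bibitem[Asilis et~al.(2025)]{ahv}
J.~Asilis, M.~M. H{\o}gsgaard, and G.~Velegkas. On agnostic PAC learning in the small error regime. \emph{NeurIPS}, 2025.

\bibitem[Audibert and Bousquet(2007)]{ab}
J.-Y. Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 8, 2007.

\bibitem[Bartlett et~al.(2005)]{bbm}
P.~Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.

\bibitem[Boucheron et~al.(2005)]{bbl}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.

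\bibitem[Bousquet(2002)]{bousquet}
O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334, 2002.

\bibitem[Bousquet et~al.(2020)]{bhmz}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.

\bibitem[Devroye et~al.(1996)]{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Hanneke(2016)]{hanneke}
S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016.

\bibitem[Hanneke et~al.(2024)]{hlz}
S.~Hanneke, K.~G. Larsen, and N.~Zhivotovskiy. Revisiting agnostic PAC learning. \emph{FOCS}, 2024.

\bibitem[Hanneke and Shaeiri(2026)]{hs}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

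\bibitem[Hanneke et~al.(2026)]{hwx}
S.~Hanneke, H.~Wang, and M.~Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

\bibitem[Haussler(1995)]{haussler}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

\bibitem[Larsen(2023)]{larsen}
K.~G. Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.

\bibitem[Mathiasen et~al.(2026)]{mqz}
M.~Engelund Mathiasen, J.~Qian, and N.~Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem[Rawal and Zhivotovskiy(2026)]{rz}
D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

\bibitem[Schapire(1990)]{schapire}
R.~Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.

\bibitem[Simon(2015)]{simon}
H.~U. Simon. An almost optimal PAC algorithm. \emph{COLT}, 2015.

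\bibitem[Valiant(1984)]{valiant}
L.~Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27, 1984.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
A.~van~der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vapnik and Chervonenkis(1974)]{vc}
V.~Vapnik and A.~Chervonenkis. \emph{Theory of Pattern Recognition}. Nauka, 1974.

\end{thebibliography}

\appendix

\section{Preliminaries for Proof}

Throughout the appendices, $\Lambda\ge d\ge1$ is a real parameter. We use four standard facts, in which $\rS\sim\cD^n$.

\begin{description}
\item[(F1)] \citep{haussler} Let $\cF$ have VC dimension at most $d$, let $Q$ be a probability measure, and let $\eta\in(0,1]$. A subfamily that is $\eta$-separated in the distance $Q(A\triangle A')$ has at most $e(d+1)(2e/\eta)^d$ members. Hence, for every integer $j\ge1$, $\cF$ can be partitioned into at most $e^{Cdj}$ parts of diameter at most $2^{-j}$.

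\item[(F2)] \citep[Theorem 2.14.1]{vw} If $|\psi|\le V$ for all $\psi$ in a class $\cG$, and $N$ denotes the covering number, then
\[
\E\sup_{\psi\in\cG}|(P_\rS-P)\psi|\lesssim\frac{\|V\|}{\sqrt n}\,
\sup_Q\int_0^1\sqrt{1+\ln N\big(\eta\|V\|_{L_2(Q)},\cG,L_2(Q)\big)}\,d\eta,
\]
where $Q$ ranges over discrete probability measures with $QV^2>0$.

\item[(F3)] \citep{bousquet} Suppose that every $\psi\in\cG$ takes values in $[-1,1]$ and has $\|\psi\|^2\le r$. Let $X=\sup_{\psi\in\cG}|(P_\rS-P)\psi|$. For every $u>0$, with probability at least $1-e^{-u}$ we have $X\lesssim\E X+\sqrt{ru/n}+u/n$.

\item[(F4)] If $\cF$ and $\cF'$ have VC dimensions at most $a$ and $b$, then $\{A\setminus A':A\in\cF,A'\in\cF'\}$ has VC dimension at most $10(a+b)$. Indeed, by Sauer's lemma $\cF$ has at most $\sum_{i\le a}\binom ri\le3^a(4/3)^r$ traces on $r$ points, so shattering $r$ points requires $2^r\le3^{a+b}(16/9)^r$.
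\end{description}

We will need deviation bounds that remain valid after conditioning on an event $G$ of positive probability. The cost of conditioning is
\[
\iota(G)=\ln\big(e/\p[G]\big)\ge1.
\]

\begin{lemma}\label{lem:dev}
Let $\cF$ be a family of subsets of $\cZ$ of VC dimension at most $d$, and let $\rS\sim\cD^n$. Fix $v:\cZ\to[-1,1]$ and $q:\cZ\to[0,1]$. Put $\psi_A=q-q(2-q)\ind_A$ and
\[
X=\sup_{A\in\cF}|(P_\rS-P)(v\ind_A)|,\qquad
Y=\sup_{A\in\cF}\Big\{(P_\rS-P)\psi_A-\tfrac12\|\psi_A\|^2\Big\}.
\]
For every $u>0$, each of the following holds with probability at least $1-e^{-u}$:
\begin{align}
X&\lesssim\|v\|\sqrt{(d+u)/n}+u/n,\label{eq:X}\\
Y&\lesssim\|q\|\sqrt{d/n}+(u+1)/n.\label{eq:Y}
\end{align}
Moreover, for every event $G$ of positive probability, $\E[X\mid G]$ and $\E[Y\mid G]$ satisfy these bounds with $u=\iota(G)$.
\end{lemma}

Taking $\cF=\{\cZ\}$ in \eqref{eq:X} gives a bound for the single function $v$. In the conditional statement, $v$ and $q$ may be chosen as functions of the event $G$, provided they do not depend on the realized sample.

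\begin{proof}
The class $\{v\ind_A\}$ has envelope $|v|$. Also,
$\|v\ind_A-v\ind_{A'}\|_{L_2(Q)}^2=\|v\|_{L_2(Q)}^2\,Q'(A\triangle A')$,
where $Q'$ is the probability measure proportional to $v^2\,dQ$. By (F1), the integral in (F2) is $O(\sqrt d)$. Thus $\E X\lesssim\|v\|\sqrt{d/n}$, and (F3) gives \eqref{eq:X}.

For \eqref{eq:Y}, let $a=\|q\|\sqrt{d/n}$. Since $0\le q(2-q)\le\min\{1,2q\}$, the previous paragraph gives $\E\sup_A|(P_\rS-P)\psi_A|\lesssim a$. For each integer $k\ge0$, apply (F3) to $\{\psi_A:\|\psi_A\|^2\le r_k\}$ with $r_k=2^k/n$ and confidence parameter $u+k+1$. The failure probabilities sum to less than $e^{-u}$. Suppose that none of these bounds fails. Given $A$, take the least $k$ with $\|\psi_A\|^2\le r_k$, so that $r_k\le2\|\psi_A\|^2+1/n$. By the AM--GM inequality,
\[
(P_\rS-P)\psi_A\le Ca+\frac{r_k}{8}+\frac{C(u+k+1)}{n}
\le Ca+\frac{r_k}{4}+\frac{C'(u+1)}{n},
\]
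where the last step uses that $Ck-2^k/8$ is bounded above by a constant. This proves \eqref{eq:Y}.

Finally, both tail bounds have the form $\p[V>\varphi(u)]\le e^{-u}$ with $\varphi$ increasing and concave. Let $u_0=\ln(1/\p[G])$. Then $\p[V>\varphi(u_0+s)\mid G]\le e^{-s}$ for all $s>0$. Integrating the conditional quantile function and applying Jensen's inequality gives
$\E[V\mid G]\le\int_0^\infty\varphi(u_0+s)e^{-s}\,ds\le\varphi(u_0+1)$.
\end{proof}

A first consequence is the usual guarantee for a tie-breaker.

\begin{lemma}\label{lem:tie}
Fix a reference classifier $g$ and a set $R\subseteq\cZ$. Let $\rS\sim\cD^n$ and $\hat h=\ERM(\rS\sqcap R)$. With probability at least $1-e^{-\Lambda}$, every $h'\in\cH$ satisfies
\[
\mu(R\cap A_{\hat h})\ge\mu(R\cap A_{h'})-C\Big(\sqrt{P(R)\Lambda/n}+\Lambda/n\Big).
\]
\end{lemma}

\begin{proof}
We have $\mu(R\cap A_h)=P(R\cap E_g)-P(R\cap E_h)$, and $\hat h$ minimizes $P_\rS(R\cap E_h)$ over $\cH$. Apply \eqref{eq:X} to $\{E_h:h\in\cH\}$ with $v=\ind_R$ and $u=\Lambda$.
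\end{proof}

\section{Analysis of the Majority $g$}

The goal of this section is to show that Step 2 is optimal up to a constant factor.

\begin{theorem}\label{thm:crude}
Let $g$ be the majority of three ERMs trained on independent samples from $\cD^n$. With probability at least $1-6e^{-\Lambda}$, we have $\ls_\cD(g)\lesssim\tau+\Lambda/n$.
\end{theorem}

We derive it from an overlap bound, which is used again in Appendix~\ref{app:trim}.

\begin{lemma}\label{lem:overlap}
Let $Q$ be a distribution on $\cZ$, let $\cF$ have VC dimension at most $d$, and let $F,F':\cZ^n\to\cF$ be any maps. Let $k\ge0$ and $u\ge1$, and let $\rS,\rS'\sim Q^n$ be independent. With probability at least $1-e^{-u}$ the following holds: if at most $k$ entries of $\rS$ lie in $F(\rS)$ and at most $k$ entries of $\rS'$ lie in $F'(\rS')$, then
\[
Q\big(F(\rS)\cap F'(\rS')\big)\lesssim(k+d+u)/n.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:crude}]
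By \eqref{eq:X} for the single function $\ind_{E_{\hs}}$, with probability at least $1-3e^{-\Lambda}$ the hypothesis $\hs$ makes at most $k=C(\tau n+\Lambda)$ mistakes on each sample. Each ERM then makes at most $k$ mistakes on its own sample. The majority errs only where two of the three error sets meet. Apply Lemma~\ref{lem:overlap} to the three pairs with $u=\Lambda$.
\end{proof}

We prove Lemma~\ref{lem:overlap} by a reduction to the following realizable statement.

\begin{theorem}[{\citealp[Proposition 2.2]{rz}}]\label{thm:rz}
Let $Q$ be a distribution, and let $\cG$ be a family of sets of VC dimension at most $d'$, where $d'\ge1$. Let $\Psi$ be a deterministic map that sends each sample $S$ of size $n$ to a member of $\cG$ containing no entry of $S$. For independent $\rS,\rS'\sim Q^n$ and every integer $r\ge1$,
\[
\Big(\E\big[Q(\Psi(\rS)\cap\Psi(\rS'))^r\big]\Big)^{1/r}\le62400\,(d'+r)/n.
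\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Attach an independent uniform tag from $[0,1]$ to each example. Finite subsets of $\cZ\times[0,1]$ then have measure zero. Let $\cG$ consist of the sets $(A\times[0,1])\setminus T$ with $A\in\cF\cup\{\emptyset\}$ and $|T|\le k$. By (F4), its VC dimension is at most $10(d+1+k)$.

Define $\Psi$ on a tagged sample with underlying sequence $S$ as follows. Let $A=F(S)$ if the first tag is below $1/2$, and let $A=F'(S)$ otherwise. If more than $k$ entries of $S$ lie in $A$, return $\emptyset$. Otherwise return $A\times[0,1]$ with the tagged sample points removed. This map satisfies the hypothesis of Theorem~\ref{thm:rz}. Take $r=\lceil u\rceil+2$. By Markov's inequality, two independent outputs of $\Psi$ overlap in measure more than $C(k+d+u)/n$ with probability at most $e^{-r}\le e^{-u}/4$.

With probability $1/4$, independently of $(\rS,\rS')$, the tags select $F$ for $\rS$ and $F'$ for $\rS'$. When this happens and both counts are at most $k$, the overlap equals $Q(F(\rS)\cap F'(\rS'))$. The lemma follows.
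\end{proof}

\section{Completing an ERM to an Optimal Majority}

This section proves the structural fact behind both learners.

\begin{theorem}\label{thm:complete}
Fix any classifier $g$ and any $\rho\ge\max\{\ls_\cD(g),\tau,\Lambda/n\}$. Let $\rS\sim\cD^n$ and $\hat h=\ERM(\rS)$. With probability at least $1-3e^{-\Lambda}$, there exists $h'\in\cH$ such that
\[
\mu(A_{\hat h}\cap A_{h'})\ge\mu(A_{\hs})-C\sqrt{\rho\Lambda/n}.
\]
Equivalently, $\ls_\cD(\Maj(g,\hat h,h'))\le\tau+C\sqrt{\rho\Lambda/n}$.
\end{theorem}

It follows from our main lemma, whose proof is at the end of the section.

\begin{lemma}\label{lem:key}
Let $\cZ=\cZ_+\cup\cZ_-$ be a partition, let $\rho\ge\max\{P(\cZ_+),\Lambda/n\}$, and let $t\in\mathbb R$. Let $\cF$ be a family of subsets of $\cZ$ of VC dimension at most $d$ such that
\begin{equation}\label{eq:pair}
\mu(A\cap A')\le t\qquad\text{for all }A,A'\in\cF\text{, including }A=A'.
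\end{equation}
With probability at least $1-e^{-\Lambda}$ over $\rS\sim\cD^n$, every $A\in\cF$ with $P_\rS(A^-)\le\rho$ satisfies
\[
\mu_\rS(A)\le t+C_0\sqrt{\rho\Lambda/n},
\]
where $C_0$ is a universal constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\eps=\sqrt{\rho\Lambda/n}$, so that $\Lambda/n\le\eps\le\rho$. By \eqref{eq:X} for single functions, there is a universal $C_1$ such that, with probability at least $1-2e^{-\Lambda}$,
\[
\ls_\rS(\hs)\le\tau+C_1\eps\qquad\text{and}\qquad\ls_\rS(g)\ge\ls_\cD(g)-C_1\eps.
\]
Since $\ls_\rS(\hat h)\le\ls_\rS(\hs)$ and $A_{\hat h}^-\subseteq E_{\hat h}$, these bounds and \eqref{eq:gain} give
\begin{equation}\label{eq:ermgain}
P_\rS(A_{\hat h}^-)\le(1+C_1)\rho,\qquad
\mu_\rS(A_{\hat h})\ge\mu(A_{\hs})-2C_1\eps.
\end{equation}
Put $t=\mu(A_{\hs})-(2C_1+C_0\sqrt{1+C_1}+1)\eps$ and
\[
\cF=\{A_h:\ h\in\cH,\ \mu(A_h\cap A_{h'})\le t\text{ for all }h'\in\cH\}.
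\]
This family does not depend on $\rS$, has VC dimension at most $d$, and satisfies \eqref{eq:pair}. Apply Lemma~\ref{lem:key} with $(1+C_1)\rho$ in place of $\rho$. With probability at least $1-e^{-\Lambda}$, no member of $\cF$ satisfies both inequalities in \eqref{eq:ermgain}. Hence $A_{\hat h}\notin\cF$, which proves the claim.
\end{proof}

The guarantee for three calls is now immediate.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $n=\lfloor m/3\rfloor$ and $\Lambda=d+\ln(20/\delta)$. We may assume $\Lambda\le n$, since otherwise the bound exceeds $1$. Call the first two ERMs $g$ and $\hat h$. By the relative deviation inequality \citep[Theorem 5.1]{bbl} and Sauer's lemma, with probability at least $1-e^{-\Lambda}$ over a block $\rS$, all $h\in\cH$ satisfy
$\ls_\cD(h)\le2\ls_\rS(h)+C\Lambda\ln(en/d)/n$.
Combine this with \eqref{eq:X} for $\ind_{E_{\hs}}$ on each of the first two blocks. With probability at least $1-4e^{-\Lambda}$, both $g$ and $\hat h$ have error at most $\rho=C(\tau+\Lambda\ln(en/d)/n)$, and hence $P(A_{\hat h})\le2\rho$.

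Apply Theorem~\ref{thm:complete} conditionally on the first block. Then apply Lemma~\ref{lem:tie} with $R=A_{\hat h}$, conditionally on the first two blocks. By \eqref{eq:gain}, the majority has error at most $\tau+C\sqrt{\rho\Lambda/n}$, which is the stated bound. The total failure probability is at most $8e^{-\Lambda}\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\eps=\sqrt{\rho\Lambda/n}$, so that $\Lambda/n\le\eps\le\rho$. Let $B$ be any event with $\p[B]\ge e^{-\Lambda}$. Let $\rA\in\cF$ be any function of $\rS$, defined on $B$, with $P_\rS(\rA^-)\le\rho$. Writing $\E_B$ for expectation conditional on $B$, we will prove that
\begin{equation}\label{eq:goal}
\E_B\,\mu_\rS(\rA)\le t+C_0\eps.
\end{equation}
This suffices. If the conclusion of the lemma failed with probability greater than $e^{-\Lambda}$, we could take $B$ to be the failure event and $\rA$ a violating set, contradicting \eqref{eq:goal}.

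\medskip\noindent\emph{Partitions.}
Let $J=\lceil\log_2(\rho/\eps)\rceil\ge0$. Then
\begin{equation}\label{eq:J}
2^{-J}\rho\le\eps,\qquad (J+1)^4\,\frac\Lambda n\lesssim2^J\,\frac\Lambda n\le\frac{2\rho\Lambda}{\eps n}=2\eps.
\end{equation}
Let $\Pi_0=\{\cF\}$. For $1\le j\le J$, let $\Pi_j$ be the common refinement of $\Pi_{j-1}$ and the partition given by (F1) for the measure $P(\cdot\mid\cZ_+)$ at scale $2^{-j}$. If $P(\cZ_+)=0$, take all the partitions to be trivial. Then $\ln|\Pi_j|\lesssim dj^2$, and
\begin{equation}\label{eq:diam}
P\big((A\triangle A')^+\big)\le2^{-j}\rho\qquad\text{whenever $A,A'$ lie in the same part of }\Pi_j.
\end{equation}
An \emph{atom of level $j$} is an event $B\cap\{\rA\in\pi\}$ of positive probability, where $\pi\in\Pi_j$. Let $\rG_j$ be the atom of level $j$ that occurs. Its entropy given $B$ is at most $\ln|\Pi_j|$, so
\begin{equation}\label{eq:info}
\E_B\,\iota(\rG_j)\le1+\ln(1/\p[B])+\ln|\Pi_j|\lesssim(j+1)^2\Lambda.
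\end{equation}
For an atom $G$, define the deterministic function $q_G(z)=\p[z\in\rA^-\mid G]$. Put
\[
\bq_j=q_{\rG_j},\qquad b_j=\E_B\|\bq_j\|^2,\qquad p=\E_B\,P(\rA^+).
\]
The partitions are nested, so for each $z$ the sequence $(\bq_j(z))_j$ is a martingale under $\p[\,\cdot\mid B]$. By orthogonality of its increments,
\begin{equation}\label{eq:orth}
\E_B\|\bq_j-\bq_{j-1}\|^2=b_j-b_{j-1}\qquad(1\le j\le J).
\end{equation}
In particular, $b_j$ is nondecreasing in $j$.

\medskip\noindent\emph{Step 1: an upper bound on $b_j$.}
Fix an atom $G$. By Fubini's theorem, $\|q_G\|^2=\E[P(q_G\ind_{\rA^-})\mid G]$. Also, $P_\rS(q_G\ind_{\rA^-})\le P_\rS(\rA^-)\le\rho$ on $G$. The conditional form of \eqref{eq:X}, for $v=q_G$ and the family $\{A^-:A\in\cF\}$, therefore gives
\[
\|q_G\|^2\le\rho+C\|q_G\|\sqrt{\frac{d+\iota(G)}{n}}+C\,\frac{\iota(G)}{n}.
\]
Hence $\|q_G\|^2\lesssim\rho+(d+\iota(G))/n$. Averaging over atoms and using \eqref{eq:info} and \eqref{eq:J}, we obtain
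\begin{equation}\label{eq:bupper}
b_j\lesssim\rho\qquad(0\le j\le J).
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound on $b_j$.}
This is the only step that uses \eqref{eq:pair}. Fix an atom $G$ of level $j$, and draw $\rA_1,\rA_2$ independently from the law of $\rA$ given $G$. Then $\E\,P(\rA_1^-\cap\rA_2^-)=\|q_G\|^2$, and \eqref{eq:diam} gives $P(\rA_1^+\cap\rA_2^+)\ge P(\rA_1^+)-2^{-j}\rho$. Thus
\[
t\ge\E\,\mu(\rA_1\cap\rA_2)\ge\E[P(\rA^+)\mid G]-2^{-j}\rho-\|q_G\|^2.
\]
Averaging over atoms gives $b_j\ge p-t-2^{-j}\rho$ for $0\le j\le J$. Let $s$ be the slack in this inequality at the last level:
\begin{equation}\label{eq:slack}
s=b_J-\big(p-t-2^{-J}\rho\big)\ge0.
\end{equation}
By \eqref{eq:orth}, for $1\le j\le J$ we have
\begin{equation}\label{eq:incr}
\E_B\|\bq_j-\bq_{j-1}\|^2\le b_J-b_{j-1}\le s+2^{1-j}\rho.
\end{equation}

\medskip\noindent\emph{Step 3: chaining.}
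Set $\bq_{-1}=0$. On each atom of level $j$, the difference $\bq_j-\bq_{j-1}$ is a fixed function with values in $[-1,1]$. Apply the conditional form of \eqref{eq:X} to this function and average over atoms. By the Cauchy--Schwarz inequality and \eqref{eq:info},
\[
\E_B\big|(P-P_\rS)(\bq_j-\bq_{j-1})\big|
\lesssim(j+1)\sqrt{\frac\Lambda n\,\E_B\|\bq_j-\bq_{j-1}\|^2}+(j+1)^2\,\frac\Lambda n.
\]
Sum over $0\le j\le J$, using \eqref{eq:bupper} for $j=0$ and \eqref{eq:incr} for $j\ge1$. Since $\sum_j(j+1)2^{-j/2}$ converges,
\begin{equation}\label{eq:chain}
\E_B\,(P-P_\rS)\bq_J
\le C\left(\eps+(J+1)^2\sqrt{\frac{s\Lambda}{n}}+(J+1)^3\,\frac\Lambda n\right)
\le s+C'\eps.
\end{equation}
The last step uses $C(J+1)^2\sqrt{s\Lambda/n}\le s+C^2(J+1)^4\Lambda/(4n)$ and \eqref{eq:J}.

\medskip\noindent\emph{Step 4: from $\bq_J$ to the set $\rA^-$.}
Fix an atom $G$ of level $J$. Write $q=q_G$ and $\psi=q-q(2-q)\ind_{\rA^-}$. Fix a point $z$, and suppress it from the notation. Given $G$, the value of $\psi$ is $-q(1-q)$ with probability $q$, and is $q$ with probability $1-q$. Hence
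\[
\E[\psi\mid G]=q(1-q)^2,\qquad
\E[\psi^2\mid G]=q^3(1-q)^2+q^2(1-q)\le2q^2(1-q).
\]
It follows that $\E[\psi+\psi^2/2\mid G]\le q-q^2$. Integrate over $z$, and apply the conditional form of \eqref{eq:Y} to the family $\{A^-:A\in\cF\}$. This gives
\[
\E[P_\rS\psi\mid G]\le Pq-\|q\|^2+C\Big(\|q\|\sqrt{d/n}+\iota(G)/n\Big).
\]
Since $q(2-q)\le1$, we have $\ind_{\rA^-}\ge q-\psi$ pointwise. Therefore
\[
\E[P_\rS(\rA^-)\mid G]\ge\|q\|^2-\E[(P-P_\rS)q\mid G]-C\Big(\|q\|\sqrt{d/n}+\iota(G)/n\Big).
\]
Now average over atoms. The last term contributes $O(\eps)$, by \eqref{eq:bupper}, \eqref{eq:info} and \eqref{eq:J}. Using \eqref{eq:chain} and then \eqref{eq:slack}, we see that the slack cancels:
\begin{equation}\label{eq:neg}
\E_B\,P_\rS(\rA^-)\ge b_J-s-C\eps=p-t-2^{-J}\rho-C\eps\ge p-t-(C+1)\eps.
\end{equation}

\medskip\noindent\emph{Step 5: the positive part.}
Apply the conditional form of \eqref{eq:X} with $v=\ind_{\cZ_+}$ and $G=B$. Here $\|v\|^2\le\rho$ and $\iota(B)\le2\Lambda$, so $\E_B\,P_\rS(\rA^+)\le p+C\eps$. Subtracting \eqref{eq:neg} proves \eqref{eq:goal}.
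\end{proof}

\section{Augmentation of $g$ Through Trimming and Tie-breaking}\label{app:trim}

We now analyze Steps 3--6. They do not use how $g$ was obtained, so they turn any learner of error $O(\tau+\Lambda/n)$ into an optimal one at the cost of four more calls.

\begin{theorem}\label{thm:boost}
Let $\Lambda\le n$. Fix any classifier $g$, and put $\rho=\max\{\ls_\cD(g),\tau,\Lambda/n\}\le1$ and $\eps=\sqrt{\rho\Lambda/n}$. Run Steps 3--6 on independent $\rS_4,\rS_5,\rS_6\sim\cD^n$. With probability at least $1-11e^{-\Lambda}$, the output satisfies $\ls_\cD(f)\le\tau+C\eps$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $w|U|\le n+|W|\le3n$, so every oracle input has length at most $4n\le m$. The other computational claims are clear from the description of the learner.

Let $\Lambda=d+\ln(20/\delta)\le4(d+\ln(1/\delta))$. If $\Lambda>n$, which includes the case $m<6$, the claimed bound exceeds $1$ for large $C$. Otherwise $n\ge m/12$. Apply Theorem~\ref{thm:crude}, and then Theorem~\ref{thm:boost} conditionally on $\rS_1,\rS_2,\rS_3$. With probability at least $1-17e^{-\Lambda}\ge1-\delta$, we have $\rho\lesssim\tau+\Lambda/n$ and
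\[
\ls_\cD(f)-\tau\lesssim\sqrt{\rho\Lambda/n}\lesssim\sqrt{\tau\Lambda/n}+\Lambda/n.\qedhere
\]
\end{proof}

Abbreviate $A_i=A_{h_i}$. Theorem~\ref{thm:boost} needs two properties of Step 4.

\begin{lemma}\label{lem:trim}
In the setting of Theorem~\ref{thm:boost}, with probability at least $1-7e^{-\Lambda}$ over $\rS_4$ and $\rS_5$,
\[
\text{\emph{(a)}}\quad P(A_4^+\setminus A_5)+P(A_4^+\setminus A_6)\lesssim\eps,
\qquad\qquad
\text{\emph{(b)}}\quad P(A_5\cap A_6)\lesssim\rho.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Apply Theorem~\ref{thm:complete} to the sample $\rS_4\sqcup\rS_5$. It yields $h'\in\cH$ with $\mu(A_4\cap A_{h'})\ge\mu(A_{\hs})-C\eps$. Recall that $R=A_4\cap A_5\cap A_6$. Removing points of $\cZ_-$ from a set cannot decrease its gain, so Lemma~\ref{lem:trim}(a) gives
\[
\mu(R\cap A_{h'})\ge\mu(A_4\cap A_{h'})-P(A_4^+\setminus A_5)-P(A_4^+\setminus A_6)\ge\mu(A_{\hs})-C\eps.
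\]
The set $R$ is independent of $\rS_6$, and $P(R)\lesssim\rho$ by Lemma~\ref{lem:trim}(b). Thus Lemma~\ref{lem:tie} gives $\mu(R\cap A_7)\ge\mu(A_{\hs})-C\eps$. Finally, $A_f=R\cap A_7$, so by \eqref{eq:gain} this says that $\ls_\cD(f)\le\tau+C\eps$. The failure probabilities sum to $(3+7+1)e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Put $T=\rS_4\sqcap\cZ_-$ and $T'=\rS_5\sqcap\cZ_-$. Let $M(h)$ and $M'(h)$ be the numbers of mistakes of $h$ on $T$ and on $T'$. We apply \eqref{eq:X} with $u=\Lambda$ three times to each of $\rS_4$ and $\rS_5$. With probability at least $1-6e^{-\Lambda}$, the following hold for a universal constant $K\ge1$.
\begin{enumerate}
\item[(i)] Each of $g$ and $\hs$ makes at most $K\rho n$ mistakes on $\rS_4\sqcup\rS_5$. Here we use the single function $(\ind_{E_g}+\ind_{E_{\hs}})/2$.
\item[(ii)] $|M(h)-M'(h)|\le\Phi:=K\sqrt{n\Lambda}$ for all $h\in\cH$. Here we use $v=\ind_{\cZ_-}$, the family $\{E_h\}$, and $\Lambda\le n$.
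\item[(iii)] $P(A_h^+\setminus A_{h'})\le P_{\rS_4\sqcup\rS_5}(A_h^+\setminus A_{h'})+K\eps$ for all $h,h'\in\cH$. Here we use $v=\ind_{\cZ_+}$ and the family $\{A_h\setminus A_{h'}\}$, whose VC dimension is at most $20d$ by (F4).
\end{enumerate}
By (i), $|W|\le K\rho n$. Since $\rho n\ge1$, this gives $1/w\le(|W|+1)/n\lesssim\rho$. Also by (i), $h_4$ makes at most $K\rho n$ mistakes on $\rS_4\sqcup\rS_5$.

\medskip\noindent\emph{Part (a).}
Let $k$ be the number of entries of $U$ on which $h_5$ errs. These are exactly the entries of $\rS_4\sqcup\rS_5$ that lie in $A_4^+\setminus A_5$. The hypothesis $h_5$ is an ERM on $U^w\sqcup T$, and $h_4$ is correct on $U$. Hence
\begin{equation}\label{eq:saves}
M(h_4)-M(h_5)\ge wk.
\end{equation}
By (ii), it follows that $M'(h_4)-M'(h_5)\ge wk-2\Phi$. On $W$, the hypothesis $h_5$ makes at most $k$ more mistakes than $h_4$, because $h_4$ errs on every entry of $W$ outside $U$. Since $h_4$ is an ERM on $\rS_4\sqcup\rS_5$, whose entries are those of $T$, $T'$ and $W$, we get
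\[
0\ge wk+(wk-2\Phi)-k\ge wk-2\Phi.
\]
Thus $k/n\le2\Phi/(wn)\lesssim\rho\sqrt{\Lambda/n}\le\eps$, where the last step uses $\rho\le1$. Now (iii) gives $P(A_4^+\setminus A_5)\lesssim\eps$. Exchanging $T$ and $T'$ gives the same bound for $A_6$.

\medskip\noindent\emph{Part (b).}
The claim is trivial if $\rho\ge1/(2K)$, so assume $\rho<1/(2K)$. Let $Q=P(\cdot\mid\cZ_-)$ and $n'=\lceil n/2\rceil$. We construct one more good event, without conditioning on (i)--(iii).

Condition on the positions and values of the entries of $\rS_4$ and $\rS_5$ that lie in $\cZ_+$. This fixes $W$ and $w$. We need only consider outcomes with $|W|\le K\rho n<n/2$, for which $T$ and $T'$ each have at least $n'$ entries. Condition further on all but the first $n'$ entries of each. The remaining entries form two independent samples from $Q^{n'}$.

For each fixed subsequence $V$ of $W$, the hypothesis $\ERM(V^w\sqcup T)$ is a function of the first sample, and $\ERM(V^w\sqcup T')$ is a function of the second. Apply Lemma~\ref{lem:overlap} to their error sets, with count bound $K\rho n$ and $u=\Lambda+|W|$. Take a union bound over the at most $2^{|W|}$ choices of $V$. Except with probability $e^{-\Lambda}$, the following holds for every $V$: if the two hypotheses make at most $K\rho n$ mistakes on $T$ and on $T'$ respectively, then their error sets overlap in $Q$-measure at most
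\[
C\,\frac{K\rho n+d+\Lambda+|W|}{n'}\lesssim\rho.
\]

Intersect this event with (i)--(iii), and take $V=U$. By \eqref{eq:saves}, $M(h_5)\le M(h_4)\le K\rho n$, and likewise $M'(h_6)\le K\rho n$. Therefore
\[
P(A_5\cap A_6)\le P(\cZ_+)+Q(E_{h_5}\cap E_{h_6})\lesssim\rho.\qedhere
\]
\end{proof}

\section{Lower Bound for Two Hypotheses}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $N=\lceil4m/\ln m\rceil$ and $\cX=\{0,\dots,N\}\times\{\pm1\}$. Let $\cH=\{c_0,\dots,c_N\}$, where $c_i(j,\sigma)=-\sigma$ if $j=i$ and $c_i(j,\sigma)=\sigma$ otherwise. Two points with the same index are always flipped together, and two points with different indices are never both flipped. So $\cH$ has VC dimension $1$. Let $\cD_i$ be uniform on the $2N$ points $(j,\sigma)$ with $j\ne i$, each labeled $\sigma$. Then $c_i$ has error $0$ under $\cD_i$.

We claim that if $i\notin\{a,b\}$, then every classifier $\phi(c_a,c_b)$ has error at least $1/(2N)$ under $\cD_i$. If $a\ne b$, the pair $(c_a,c_b)$ equals $(-1,+1)$ at both $(a,+1)$ and $(b,-1)$. If $a=b$, it equals $(-1,-1)$ at both $(a,+1)$ and $(j,-1)$, for any $j\notin\{a,i\}$. In either case, two points of the support with opposite labels receive the same prediction.

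Now draw $i$ uniformly, and draw the sample from $\cD_i^m$. Let $Z$ be the number of indices other than $i$ that do not appear in the sample. Then
$\E Z=N(1-1/N)^m\ge Ne^{-2m/N}\ge N/\sqrt m$,
which tends to infinity with $m$. The events that two given indices are missing are negatively correlated, so $\operatorname{Var}Z\le\E Z$. By Chebyshev's inequality, $Z\ge7$ with probability at least $2/3$ for large $m$.

Given the sample and any randomness of the learner, $i$ is uniform on the $Z+1$ missing indices. When $Z\ge7$, the learner's two indices therefore both differ from $i$ with conditional probability at least $3/4$. So with probability at least $1/2$, the error is at least $1/(2N)\ge\ln(m)/(10m)$. By averaging, the same holds for some fixed $i$.
\end{proof}

\end{document}
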